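# Why Deep RoPE Transformers Struggle to Copy: A Sharp Law for Length and Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models copy random text well and repetitive text badly. Wen et al. (2026) traced this to rotary positional encoding (RoPE), proposed a two-dimensional variant, and left open a theory of the failure beyond one layer. We give such a theory for wide attention heads. Consider a RoPE Transformer with $k$ layers, weight bound $M$ and head dimension $d$, in which at most $J$ frequencies are *heavy*, meaning that they may contribute more than $O(M^2/d)$ to an attention logit. For large $d$, we prove that it can copy only up to length $M^{O(k(J+1))}$, whatever its width and number of heads, and we give matching constructions. For $J=0$ we also locate the threshold for repetition. Exponentially long periodic strings with noise rate $p$ can be copied when $p\ge M^{-ck}$, while every model fails on them when $p\le M^{-Ck}$. Under maximal-update scaling, AdamW drives every training run into the case $J=0$. By contrast, two steps of sign descent teach one layer of 2D-RoPE to copy up to length $\exp(\Omega(\min\{M^2,d\}))$.

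## 1 Introduction

Reproducing a string from the prompt is among the simplest things one can ask of a language model. Wen et al. (2026) found that frontier models often fail at it, in two ways:

- **Length.** Accuracy falls as the string grows, long before the context window is full.
- **Repetition.** At a fixed length, accuracy falls as the string gets closer to periodic.

They also found that both problems largely disappear under 2D-RoPE, which rotates queries and keys by row and column indices.

**The Missing Explanation.** Their impossibility theorem covers one layer, and they list the multi-layer case as their first open problem. Two obstacles stand in the way. First, two RoPE layers can already copy by measuring distances to the delimiters, so a lower bound must identify a resource that this solution consumes. Second, the usual arguments against deep softmax models wait until attention is diluted. This happens at lengths exponential in the logits, where 2D-RoPE fails too.

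**Our Approach: Heavy and Light Frequencies.** The resource is the number of frequencies that can move an attention logit on their own. A head that spreads its weight over many *light* frequencies can still attend sharply to any one offset. We prove that it can be sharp at only a few offsets, and that stacking such heads spreads this sharpness like a random walk. As a result, all light frequencies together are worth about as much for copying as a single heavy one.

- We prove that the copy length is $M^{\Theta(k(J+1))}$. The impossibility half allows any width, any number of heads, MLPs and exact real arithmetic (Section 3.3).
- Without heavy frequencies, we show that noisy periodic strings become uncopyable at noise rate $M^{-\Theta(k)}$, over an exponentially large range of lengths (Section 3.4).
- We derive both impossibility results from one inequality that makes no reference to the task (Section 3.5).
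- We show that AdamW with maximal-update scaling leaves no heavy frequency, and that sign descent trains 2D-RoPE to copy exponentially long strings without one (Section 4).

For wide heads, these results give the two failure modes a common cause that additional training data cannot remove.

## 2 Related Works

**Limits of Deep Transformers.** Hahn (2020) bounds the influence of one token on a softmax Transformer by $O(1/n)$, with a constant exponential in the logits. Barbero et al. (2024) prove that representations of long repeated runs collapse under a positional-decay assumption. Huang et al. (2025) show that their Limit Transformers cannot copy arbitrary strings. These results concern a fixed model as the length tends to infinity. Our bounds are polynomial in the weights and assume no decay.

**Analyses of RoPE.** Barbero et al. (2025) construct heads that attend to fixed offsets. Jerad et al. (2026) characterize finite-precision RoPE with periodic frequencies. Wu et al. (2026) prove a single-head trade-off between positional sensitivity and semantic stability. To our knowledge, no earlier work gives a tight law for copying with deep RoPE models.

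**Comparison with Wen et al. (2026).** They prove that one shift-invariant layer cannot copy, and that two RoPE layers of norm $\rho$ can copy up to length of order $\rho^2/\log\rho$. Their construction uses one nonzero frequency, which is heavy in our sense. We reuse its idea of comparing two anchor tokens. For 2D-RoPE they analyze global minimizers, whereas we analyze a training algorithm.

**Comparison with Guo et al. (2026).** This is the closest work. It proves a width-independent obstruction to stopping a copy correctly, caused by finite-precision rounding, for models whose only positional input is an eventually constant additive bias. RoPE is outside that class, and its failure is reported there empirically. Our lower bounds cover RoPE and do not use rounding. Guo et al. also copy by hashing positions with value rotations of several periods. Our construction with several heavy frequencies follows the same principle.

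**Sources of Techniques.** Lemma A.1 combines the duality behind the large sieve (Montgomery, 1978) with a classical variation bound for band-limited functions (see Peetre, 1976). Our constructions use the context hashing of Jelassi et al. (2024) and the iterated tent maps of Telgarsky (2016). The $\ell_\infty$ bias of AdamW is due to Xie and Li (2024). Analyses of attention through its first gradient steps appear in Bietti et al. (2023). We prove the versions that we need.

## 3 Deep RoPE Transformers Fail to Copy

Throughout, $c,C>0$ are absolute constants, $M\ge2$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1 Copy Tasks

We use a template of Wen et al. To predict bit $i$ of $s\in\{0,1\}^n$, the model reads
$$\mathrm{Str}(s,i)=(\mathtt A_1,\mathtt A_2,\,s,\,\mathtt B_1,\mathtt B_2,\mathtt B_3,\mathtt B_4,\,s_1,\dots,s_{i-1}),$$
where $\mathtt B_1$ is the line break. It returns a distribution $P(\cdot\mid\mathrm{Str}(s,i))$ on $\{0,1\}$.

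**Worst-Case Copy.** The *copy length* of a model is the largest $N$ such that $P(s_i\mid \mathrm{Str}(s,i))\ge2/3$ whenever $i\le|s|\le N$.

**Noisy Periodic Copy.** Fix a binary block $u$. To sample from $\mathcal D(u,p,N)$, choose an integer $n\in(N/2,N]$ uniformly, repeat $u$ to length $n$, and flip each bit independently with probability $p$. The *accuracy* of a model is the mean of
$$\mathrm{acc}(s)=\prod_i P(s_i\mid\mathrm{Str}(s,i)),$$
the probability of sampling an exact copy. This is the repeat-structure test of Wen et al. with a random length. It includes their Imbalanced and Uniform strings. The length must vary, since one fixed-offset head can copy at a single length.

### 3.2 Models and Frequencies

Tokens are embedded as states $h_x\in\mathbb R^D$. Let $z_x=\mathcal N(h_x)$, where the normalization $\mathcal N$ is any $M$-Lipschitz map into the unit ball. An example is RMSNorm, $h/\sqrt{\|h\|^2+\epsilon}$, with $\epsilon\ge M^{-2}$. Given frequencies $\beta_1,\dots,\beta_{d/2}$, a RoPE head (Su et al., 2024) computes
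$$o_j=\sum_{x\le j}\operatorname{softmax}_x\!\big(z_j^\top A(j-x)z_x\big)\,z_x,\qquad A(t)=\frac1d\sum_{f=1}^{d/2}Q_f^\top R(\beta_ft)K_f,$$
where $Q_f,K_f\in\mathbb R^{2\times D}$ and $R(\phi)$ is rotation by $\phi$. A layer with $H$ heads applies
$$h\leftarrow h+W_O(o^1,\dots,o^H)/\sqrt H,\qquad h\leftarrow h+W_2\,\mathrm{ReLU}(W_1\mathcal N(h)+b)+b'.$$
Value matrices are absorbed into $W_O$. After $k$ layers, the log-odds of outputting $1$ are $\langle w_{\rm out},\mathcal N(h_{\rm last})\rangle$.

**Definition 3.1.** A $k$-layer model belongs to $\mathcal T(k,M,J)$ if all of $W_O,W_1,W_2,w_{\rm out}$ have norm at most $M$, and there is a set $\mathcal J$ of at most $J$ *heavy* indices such that, in every head:

- the rows of $Q_f$ and $K_f$ have norm at most $M$ for each *light* index $f\notin\mathcal J$;
- $\frac1d\sum_{f\in\mathcal J}\|Q_f\|\|K_f\|\le M^2$.

The embeddings, the biases, the dimension $D$, the MLP widths and the number of heads in each layer are unrestricted.

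Many equal light frequencies would act as one heavy frequency. The next definition excludes this, except at frequency zero.

**Definition 3.2.** A probability measure $\nu$ on $[0,\infty)$ is *diffuse* if it is dominated by a measure of mass at most $2$ that consists of an atom at $0$ and a nonincreasing density. For $0<\mu\le1$, the frequencies are *$(\mu,T)$-diffuse* if some diffuse $\nu$ satisfies
$$\Big|\frac2d\sum_f e^{\mathrm i\beta_ft}-\int e^{\mathrm i\beta t}\,d\nu\Big|\le\mu\qquad\text{for all integers }|t|\le T.$$

The usual choices qualify when $d$ is large.

- **Geometric frequencies** $\beta_f=\theta^{-2(f-1)/d}$, with any base $\theta\ge e$, are $(\mu,T)$-diffuse once $d\ge2T/\mu$. The average is a Riemann sum for the log-uniform law, and its integrand has variation at most $T$. That law is dominated by the density $\min\{\theta,1/\beta\}/\ln\theta$ on $[0,1]$.
- **Independent samples** from a diffuse law fail to be $(\mu,T)$-diffuse with probability at most $4Te^{-d\mu^2/8}$, by Hoeffding's inequality. This covers the uniform frequencies of Wen et al.
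- **Zero frequencies** may be added to a diffuse list in any number, and may also form the whole list. By *partial RoPE* we mean that half the frequencies are $0$ and the rest are independent and uniform on $[0,2\pi]$.

### 3.3 How Long a String Can Be Copied?

**Theorem 3.3.**

(a) *Let $N=\lceil M^{Ck(J+1)}\rceil$. If the frequencies are $(M^{-Ck},3N)$-diffuse, every model in $\mathcal T(k,M,J)$ has copy length less than $N$. It fails on a string containing a single $1$.*

(b) *Let $k\ge5$ and $d\ge M\ge(k(J+1))^C$. For partial RoPE, with probability at least $1-M^{-ck}$, some model in $\mathcal T(k,M,J)$ has copy length at least $M^{ck(J+1)}$.*

For random frequencies, the hypothesis of (a) holds with high probability once $d\ge(J+1)M^{O(k)}$. The two parts then match. For example, take partial RoPE with $d\ge N$, $J=0$ and $M=(\log N)^C$. The depth needed to copy up to length $N$ is then $\Theta(\log N/\log\log N)$. With 2D-RoPE one layer suffices (Theorem 4.2).

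If a model has no light frequency, (a) needs no hypothesis on the frequencies. Declaring every frequency heavy therefore gives the bound $M^{O(kd)}$ for arbitrary frequencies and any head dimension.

### 3.4 How Much Repetition Can Be Tolerated?

The same models can copy far longer strings when those strings are not too repetitive.

**Theorem 3.4.**

(a) *If the frequencies are $(M^{-Ck},3N)$-diffuse and $p|u|\le M^{-Ck(J+1)}$, every model in $\mathcal T(k,M,J)$ has accuracy at most $M^{-k}+8/(pN)$ on $\mathcal D(u,p,N)$.*

(b) *Let $k\ge5$, $d\ge M\ge k^C$ and $5\le N\le\exp(M^c)$. For partial RoPE, the following holds with probability at least $1-1/N$. For every $u$ and every $p\in[M^{-ck},1/2]$, some model in $\mathcal T(k,M,0)$ has accuracy at least $1-3/N$ on $\mathcal D(u,p,N)$.*

The term $8/(pN)$ accounts for strings with unusually few flips. For $J=0$ and a fixed block, the critical noise rate is thus $M^{-\Theta(k)}$. The model in (b) works by matching local contexts, so no other mechanism improves on context matching by more than a constant in the exponent.

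The condition in (a) involves $p$ and $u$ only through $p|u|$. This agrees with the experiments of Wen et al., where accuracy falls as $(1-p)^{|u|}$ grows.

### 3.5 Why Do the Models Fail?

Take a nearly periodic input and slide one flipped bit by a multiple $q$ of the period. Near that bit, the new input is a translate of the old one. Elsewhere the two are identical. We show that the model can hardly tell such inputs apart.

Extend inputs to all of $\mathbb Z$ by a blank symbol $\bot$. For inputs $w,w'$ and a shift $q$, put
$$X=\{x:w_x\ne w'_x\},\qquad Y=\{x:w_x\ne w'_{x+q}\},\qquad \tau(q)=\max_{f\in\mathcal J}|e^{\mathrm i\beta_fq}-1|,$$
with $\tau=0$ if $\mathcal J$ is empty. Let $\Lambda=(4M)^{11k}$.

**Theorem 3.5 (Sliding Inequality).** *Fix an integer $m\ge1$ and a model in $\mathcal T(k,M,J)$ whose frequencies are $(\mu,T)$-diffuse or all heavy. There is a random integer $W$, whose law does not depend on the inputs or on $q$, such that for all $1\le q\le m$ and all inputs $w,w'$ of equal length at most $T$,*
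$$|P(1\mid w)-P(1\mid w')|\le\Lambda\Big(\frac qm+\tau(q)+\sqrt\mu+\kappa^{1/4}\Big),$$
*where $\kappa=\Pr[\operatorname{dist}(X+W,Y)\le10km]$.*

**Proof Sketch.** The light part of $A(t)$ has bounded quadratic variation, up to an error governed by $\mu$. Its squared jumps therefore define a probability distribution on offsets. Where this part is flat, translating the keys only reindexes the softmax sum, so a discrepancy can travel only along a jump. After $k$ layers, the squared discrepancy is dominated by a $k$-step random walk started from $X$. The same holds in the translated frame, with a walk started from $Y$. As long as the two walks rarely meet, every window of keys agrees in at least one frame, which keeps the induction going. The variable $W$ is the difference of the two walks.

Appendix A gives the full proof. Appendix B deduces parts (a) of Theorems 3.3 and 3.4, and Appendix C proves parts (b).

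## 4 Training Separates RoPE from 2D-RoPE

### 4.1 AdamW Leaves No Heavy Frequency

Consider a Transformer with separate value and output matrices, and with RMSNorm without gains. We use maximal-update scaling (Yang et al., 2022). Attention logits are divided by $d$, and a weight matrix of fan-in $n_{\rm in}$ has learning rates $\eta_t\propto1/n_{\rm in}$. Its weight decay is $\gamma=\gamma_0n_{\rm in}$, so that $\eta_t\gamma\in[0,1]$ does not depend on the width. We assume that Adam's momentum parameters satisfy $b_1^2<b_2<1$.

**Corollary 4.1.** *There is an $M$, depending only on $\gamma_0,b_1,b_2$ and the RMSNorm constant, with the following property. For any data and any schedule, once every weight matrix satisfies $\sum_t\eta_t\gamma\ge\ln(n_{\rm in}\|\theta_0\|_\infty)$, where $\theta_0$ is its initial value, the AdamW iterate lies in $\mathcal T(k,M,0)$. From then on, parts (a) of Theorems 3.3 and 3.4 apply to it with $J=0$.*

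In particular, the failure persists if the model is trained on the test distribution itself.

### 4.2 One-Layer 2D-RoPE Learns to Copy in Two Steps

We use the one-layer model of Wen et al., with logits divided by $d$. Each token has a query, a key and a scalar value. As in their analysis, non-binary tokens have value zero. Viewing coordinate pairs as complex numbers, the logit from position $j$ to position $x$ is
$$\frac1d\sum_f\operatorname{Re}\big(\overline{\mathbf q_{w_j,f}}\;\mathbf k_{w_x,f}\;e^{\mathrm i\beta_f\Delta_f(j,x)}\big).$$
For half of the indices $f$, $\Delta_f(j,x)$ is the column of $x$ minus that of $j$. For the other half it is the corresponding row difference. The frequencies are independent and uniform on $[0,2\pi]$. The attention average of the values gives the log-odds of $1$.

We train on the population cross-entropy $\mathcal L$ for uniform strings of one length $n_0$, using
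$$\theta\leftarrow(1-\eta_t)\theta-\eta_tM\operatorname{sign}(\nabla\mathcal L),\qquad \operatorname{sign}(0)=0.$$
This is AdamW with $b_1=b_2=0$ and no stabilizing constant. Queries and values start at $0$, and every real key entry starts at $M$. All entries stay in $[-M,M]$, so all frequencies stay light.

**Theorem 4.2.** *Let $n_0\ge100$ and $M,d\ge C$. With probability at least $1-e^{-cd}$ over the frequencies, for every sufficiently small $\eta_1>0$ and for $\eta_2=1/2$, the model after two steps has copy length at least $\exp(c\min\{M^2,d\})$.*

For comparison, Wen et al. obtain length $n_0^{\sqrt d/2}$ for global minimizers trained on lengths up to $n_0>d^4$. Both results of this section are proved in Appendix D.

## 5 Conclusion

For wide heads, the copy length of a RoPE Transformer is determined by its depth, its weight bound and its number of heavy frequencies. Width and head count do not enter. Without heavy frequencies, a fixed depth gives a copy length polynomial in $M$, while one layer of 2D-RoPE gives an exponential one.

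Three questions remain. (i) The gain from light frequencies requires large $d$. At $d=128$ with $1/\sqrt d$ scaling only the bound $M^{O(kd)}$ applies, so our theorems do not certify the failure of a particular deployed model. Why training misses the available solution there is open. (ii) Our hard strings are nearly periodic, which excludes typical Recursive-Flip strings of Wen et al. (iii) Theorem 4.2 treats a short trajectory from one initialization, and longer training remains to be analyzed.

## A Deep RoPE Transformers Cannot Detect a Slide

For each head, write $A=A^{\rm L}+A^{\rm H}$ for the sums over light and heavy indices. Each part has norm at most $M^2$. Put $B=2M^2$. Then
$$\|A(t)\|\le B,\qquad\|A^{\rm H}(t+q)-A^{\rm H}(t)\|\le B\tau(q).$$

### A.1 Light Frequencies Give Few Sharp Offsets

**Lemma A.1.** *For integers $0\le t_1\le t_1'\le\dots\le t_r\le t_r'\le T$,*
$$\sum_{a=1}^r\|A^{\rm L}(t_a')-A^{\rm L}(t_a)\|_F^2\le(16\pi+4r\mu)M^4.$$

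*Proof.* If all frequencies are heavy, then $A^{\rm L}=0$. Otherwise let $\psi_a(\beta)=e^{\mathrm i\beta t'_a}-e^{\mathrm i\beta t_a}$. For a measure $\sigma$, let $\mathcal G(\sigma)$ be the Gram matrix of the $\psi_a$ in $L^2(\sigma)$. Its norm is the best constant in
$$\sum_a\Big|\int g\psi_a\,d\sigma\Big|^2\le\|\mathcal G(\sigma)\|\int|g|^2d\sigma.\tag{1}$$

We first note that a smooth function $\varphi$ on $I=[t,t']$ satisfies
$$|\varphi(t')-\varphi(t)|^2\le4\|\varphi\|_{L^2(I)}\|\varphi'\|_{L^2(I)}.\tag{2}$$
For real $\varphi$, subtract its mean, which does not increase the right side. Then $\varphi$ has a zero in $I$. Integrating $(\varphi^2)'$ from that zero gives $\varphi(t)^2+\varphi(t')^2\le2\int_I|\varphi\varphi'|$, which implies (2). For complex $\varphi$, add the bounds for the real and imaginary parts and use Cauchy–Schwarz.

Let $\sigma$ be uniform on $[0,b]$, and put $\varphi(t)=\int g(\beta)e^{\mathrm i\beta t}d\sigma$. Plancherel's theorem gives $\|\varphi\|_2^2=\frac{2\pi}b\int|g|^2d\sigma$ and $\|\varphi'\|_2\le b\|\varphi\|_2$. Summing (2) over the intervals $[t_a,t_a']$ bounds the left side of (1) by $4\|\varphi\|_2\|\varphi'\|_2$. Hence $\|\mathcal G(\sigma)\|\le8\pi$ for every $b$.

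A nonincreasing density is a mixture of such uniform laws, and an atom at $0$ contributes nothing. Since $\mathcal G$ is linear and monotone in the measure, $\|\mathcal G(\nu)\|\le16\pi$. Passing from $\nu$ to the empirical measure $\hat\nu$ of the frequencies changes each entry by at most $4\mu$. So $\|\mathcal G(\hat\nu)\|\le16\pi+4r\mu$.

Finally, $R(\phi)=\operatorname{Re}(e^{\mathrm i\phi}vv^*)$ for $v=(1,-\mathrm i)^\top$. Thus
$$A^{\rm L}(t)=\operatorname{Re}\frac2d\sum_fC_fe^{\mathrm i\beta_ft},$$
where $C_f=\frac12Q_f^\top vv^*K_f$ for light $f$ and $C_f=0$ otherwise. We have $\|C_f\|_F\le M^2$. Apply (1) on the uniform probability space of indices $f$ to each matrix entry, and sum over the entries. ∎

Redefine $A^{\rm L}(t)$ as $A^{\rm L}(0)$ for $t<0$ and as $A^{\rm L}(T)$ for $t>T$. This does not affect inputs of length at most $T$. Put $\operatorname{osc}(t)=1$ for $|t|\le2m$, which accounts for the causal mask. For other $t$, put
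$$\operatorname{osc}(t)=\min\Big\{1,\max_{|t'-t|\le2m}\|A^{\rm L}(t')-A^{\rm L}(t)\|\Big\}.$$

**Lemma A.2.** *Each head has a probability distribution $\Pi$ on $\mathbb Z$, with $\Pi(0)\ge1/2$, such that for all $t$,*
$$\operatorname{osc}(t)^2\le531M^4\big(\mu+\Pi([t-3m,t+3m])\big).$$

*Proof.* Let $\alpha_a$ be the diameter of $A^{\rm L}$ on the integers of the cell $[am,(a+1)m]$. By Lemma A.1, the $\lceil1/\mu\rceil$ largest values of $\alpha_a^2$ sum to at most $59M^4$. Every other value is therefore at most $59M^4\mu$. For each of the largest values, put mass $\alpha_a^2/(118M^4)$ at $am$. Put the remaining mass at $0$.

For $|t|\le2m$, the claim follows from $\Pi(0)\ge1/2$. For other $t$, the interval between $t$ and $t'$ is covered by at most three cells with left endpoints in $[t-3m,t+3m]$. Hence
$$\operatorname{osc}(t)^2\le3\big(118M^4\,\Pi([t-3m,t+3m])+3\cdot59M^4\mu\big).\qquad∎$$

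### A.2 One Head Transmits a Slide Only Along Sharp Offsets

Blank positions stay blank and receive no attention. Let $\rho$ be the Euclidean distance on the unit ball, extended by $\rho(\bot,\bot)=0$ and $\rho(z,\bot)=\rho(\bot,z)=1$. Define
$$\omega(a,z)=e^{\langle a,z\rangle},\qquad g(a,z)=\omega(a,z)\,(1,z),$$
and set both to zero at $z=\bot$. We give $\mathbb R\times\mathbb R^D$ the maximum of the two norms, so that $\|g\|=\omega$.

Let $z,z'$ be two sequences of normalized states, let $|q|\le m$, and put $\varepsilon_0=|q|/m+\tau(q)$. For $y\in m\mathbb Z$, let $I_y=[y-2m,y+2m]$ and
$$u_y=\max_{x\in I_y}\rho(z_x,z'_x),\qquad v_y=\max_{x\in I_y}\rho(z_x,z'_{x+q}).$$

**Lemma A.3.** *If $z_j,z'_j\ne\bot$, the two outputs of a head satisfy $\|o_j-o_j'\|\le144B\eta$, where*
$$\eta=\varepsilon_0+\sup_y\big(\operatorname{osc}(j-y)\,u_y+\min\{u_y,v_y\}\big).\tag{3}$$

*Proof.* We use the elementary bounds of Lemma A.4 below. First use the query $z_j$ on both sequences, and write $a_x=A(j-x)^\top z_j$. The functions $\chi_y(x)=\max\{0,1-|x-y|/m\}$ sum to $1$. Put
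$$\Delta_y=\sum_{x\le j}\chi_y(x)\big(g(a_x,z_x)-g(a_x,z'_x)\big),$$
$$\Omega_y=\sum_{x\in I_y,\,x\le j}\big(\omega(a_x,z_x)+\omega(a_x,z_x')\big).$$
We claim that $\|\Delta_y\|\le7B\eta\,\Omega_y$.

Lemma A.4(i) gives $\|\Delta_y\|\le2Bu_y\Omega_y$. This proves the claim if $u_y\le v_y$ or $\operatorname{osc}(j-y)=1$. If $y>j+2m$, then $\Delta_y=0$. In the remaining case, $I_y$ lies to the left of $j$, $\operatorname{osc}(j-y)<1$, and $v_y<u_y$.

Freeze the light part by setting
$$\tilde a_x=\big(A^{\rm L}(j-y)+A^{\rm H}(j-x)\big)^\top z_j,$$
and define $\tilde\Delta_y$ with $\tilde a_x$ in place of $a_x$. By Lemma A.4(ii), freezing increases each weight in $I_y$ by a factor of at most $3$, and
$$\|\Delta_y-\tilde\Delta_y\|\le7B\operatorname{osc}(j-y)\,u_y\Omega_y.$$
Reindexing gives
$$\tilde\Delta_y=\sum_x\chi_y(x)\big(g(\tilde a_x,z_x)-g(\tilde a_{x+q},z'_{x+q})\big)+\sum_x\big(\chi_y(x-q)-\chi_y(x)\big)g(\tilde a_x,z'_x).$$
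All contributing positions lie in $I_y$, and $\|\tilde a_{x+q}-\tilde a_x\|\le B\tau(q)$. Lemma A.4(i) then yields
$$\|\tilde\Delta_y\|\le3\big(B\tau(q)+2Bv_y+|q|/m\big)\Omega_y,$$
which proves the claim.

Each position lies in at most five windows $I_y$. Summing over $y$ and applying Lemma A.4(iii), the two outputs differ by at most $140B\eta$. It remains to replace the query $z_j$ by $z_j'$ on the second sequence. By parts (i) and (iii), this costs at most $4B\rho(z_j,z_j')$. A window containing $j$ has $\operatorname{osc}(j-y)=1$, so $\rho(z_j,z'_j)\le\eta$. ∎

### A.3 Proof of Theorem 3.5

Let $S_0=0,S_1,\dots,S_k$ be a walk with independent steps. Step $\ell$ picks a uniformly random head of layer $\ell$ and samples from its distribution $\Pi$. Let $S'$ be an independent copy, and put $W=S_k-S_k'$. Define
$$E_\ell^X(x)=\Pr[\operatorname{dist}(x-S_\ell,X)\le5\ell m],$$
and define $E_\ell^Y$ in the same way.

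Suppose that $\ell<k$ and $|x-x'|\le4m$. If the event defining $E^X_\ell(x)$ holds for $S$, and the event defining $E^Y_\ell(x')$ holds for $S'$, then $\operatorname{dist}(X+S_\ell-S'_\ell,Y)\le10km$. Independently, all later steps of both walks vanish with probability at least $4^{-k}$. So $E^X_\ell(x)E^Y_\ell(x')\le4^k\kappa$, and
$$\min\{E_\ell^X(x),E_\ell^Y(x')\}\le2^k\sqrt\kappa.\tag{4}$$

Let $h^\ell,h'^\ell$ be the states after $\ell$ layers on $w,w'$. Put
$$U_\ell(x)=\min\{1,\|h^\ell_x-h'^\ell_x\|\},\qquad V_\ell(x)=\min\{1,\|h^\ell_x-h'^\ell_{x+q}\|\},$$
with the same convention for blanks as for $\rho$. Let $\Gamma=(4M)^{18}$ and $\delta=\varepsilon_0^2+\mu+2^k\sqrt\kappa$. We prove by induction that, for all $x$,
$$U_\ell(x)^2\le\Gamma^\ell\big(\delta+E_\ell^X(x)\big),\qquad V_\ell(x)^2\le\Gamma^\ell\big(\delta+E_\ell^Y(x)\big).\tag{5}$$
For $\ell=0$, this follows from the definitions of $X$ and $Y$.

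Assume (5) for some $\ell<k$, and fix $j$. For each head of layer $\ell+1$, form $\eta$ as in (3), now with $u_y=\max_{I_y}U_\ell$ and $v_y=\max_{I_y}V_\ell$. Then $U_\ell(j)\le\eta$. Normalization multiplies these distances by at most $M$, so Lemma A.3 bounds the discrepancy of the head by $288M^3\eta$. Since $\|W_O\|\le M$ and the MLP block is $2M^3$-Lipschitz,
$$U_{\ell+1}(j)^2\le600^2M^{14}\operatorname*{avg}_{\rm heads}\eta^2.\tag{6}$$
If $U_\ell(j)=1$ or both states are blank, (6) holds trivially.

We now bound the terms of $\eta$. We have $\varepsilon_0^2\le\delta$. By (4) and (5), $\min\{u_y,v_y\}^2\le2\Gamma^\ell\delta$. If $x\in I_y$ attains $u_y$, then Lemma A.2 gives
$$\operatorname{osc}(j-y)^2u_y^2\le\Gamma^\ell\Big(\delta+531M^4\big(\mu+\Pi([j-y-3m,j-y+3m])\,E_\ell^X(x)\big)\Big).$$
Because $|x-y|\le2m$, the last product is at most
$$\Pr_{t\sim\Pi,\;S_\ell}\big[\operatorname{dist}(j-t-S_\ell,X)\le5(\ell+1)m\big].$$
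This probability does not depend on $y$, and its average over heads is $E^X_{\ell+1}(j)$. Therefore
$$\operatorname*{avg}_{\rm heads}\eta^2\le3\cdot535M^4\,\Gamma^\ell\big(\delta+E_{\ell+1}^X(j)\big).$$
As $3\cdot535\cdot600^2\le4^{18}$, (6) gives the first half of (5) for $\ell+1$.

For the second half, note that the network commutes with translations. Apply the same argument to $w$ and $(w'_{x+q})_x$ with shift $-q$. This exchanges $U$ with $V$ and $X$ with $Y$, and (4) is symmetric under the exchange.

The last position $j$ of the inputs belongs to $Y$, since $w'_{j+q}=\bot$. Requiring $S'_k=0$ shows that $E_k^X(j)\le2^k\kappa\le\delta$. Hence the output probabilities differ by at most
$$M^2U_k(j)\le M^2\sqrt{2\Gamma^k\delta}\le\Lambda\big(\varepsilon_0+\sqrt\mu+\kappa^{1/4}\big).\qquad∎$$

### A.4 Technical Lemma

**Lemma A.4.** *Let $\|a\|,\|a'\|\le B$, and write $\rho=\rho(z,z')$.*

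(i) $\|g(a,z)-g(a',z')\|\le(\|a-a'\|+2B\rho)\,(\omega(a,z)+\omega(a',z'))$.

(ii) *If $\|a-a'\|\le1$, then $\omega(a',z)\le3\omega(a,z)$ and*
$$\|g(a',z)-g(a',z')-g(a,z)+g(a,z')\|\le7B\|a-a'\|\,\rho\,(\omega(a,z)+\omega(a,z')).$$

(iii) *Suppose $Z,Z'>0$, $\|v\|\le Z$, $\|v'\|\le Z'$ and $\|(Z,v)-(Z',v')\|\le\varepsilon(Z+Z')$. Then $\|v/Z-v'/Z'\|\le4\varepsilon$.*

*Proof.* For (i), use $|e^s-e^{s'}|\le|s-s'|\max\{e^s,e^{s'}\}$ and $\|g-g'\|\le|\omega-\omega'|+\omega'\rho$. The cases with a blank are immediate.

For (ii), put $b=a'-a$. The vector to be bounded equals
$$\big(g(a,z)-g(a,z')\big)\big(e^{\langle b,z\rangle}-1\big)+g(a,z')\big(e^{\langle b,z\rangle}-e^{\langle b,z'\rangle}\big).$$
The two scalar factors have modulus at most $2\|b\|$ and $3\|b\|\rho$. Now apply (i). If exactly one state is blank, the norm is at most $2\|b\|$ times the weight of the other.

For (iii), assume $Z\ge Z'$ and write $v/Z-v'/Z'=(v-v')/Z+(v'/Z')(Z'-Z)/Z$. ∎

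## B Deep RoPE Transformers Cannot Copy Repetitive Strings

Given a period $\varpi$ and an integer $G\ge80\Lambda$, apply Dirichlet's simultaneous approximation theorem to the numbers $\varpi\beta_f/2\pi$ for $f\in\mathcal J$. It gives a positive multiple $q$ of $\varpi$ with
$$q\le\varpi G^J,\qquad\tau(q)\le2\pi/G.$$
Both proofs below use this $q$, and apply Theorem 3.5 with $m=Gq$, $\mu=G^{-2}$ and $T=3N$. Both assume that the frequencies are $(G^{-2},3N)$-diffuse or all heavy. Note that $G\ge250k$.

### B.1 Failure on Long Strings

**Theorem B.1 (Detailed Statement of Theorem 3.3(a)).** *If $N\ge G^{J+6}$, there are a string $s$ with $|s|\le N$ and a single $1$, and an index $i$, such that $P(s_i\mid\mathrm{Str}(s,i))\le\frac12+5\Lambda/G$.*

*Proof.* Take $\varpi=1$. Choose $n\in(N/2,N]$ uniformly, and then $i\in[1,n-q]$ uniformly. Note that $n-q\ge N/4$. Let $s,s'\in\{0,1\}^n$ have their only $1$ at $i$ and $i+q$ respectively. Put $w=\mathrm{Str}(s,i)$ and $w'=\mathrm{Str}(s',i)$.

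Every point of $X$ is within $q+6\le m$ of $i$. Every point of $Y$ is within that distance of $\{0,n,n+i\}$. So
$$\kappa\le\Pr_W[\operatorname{dist}(i+W,\{0,n,n+i\})\le12km].$$
Fix $W$. The first two landmarks each confine $i$ to at most $25km$ values, and the third confines $n$ to at most $25km$ values. Hence
$$\mathbb E\kappa\le25km\Big(\frac4N+\frac4N+\frac2N\Big)\le G^{-4}.$$
For some $(n,i)$, Theorem 3.5 therefore gives $|P(1\mid w)-P(1\mid w')|\le(3+2\pi)\Lambda/G\le10\Lambda/G$. The correct answers on $w$ and $w'$ differ, so one of them receives probability at most $\frac12+5\Lambda/G$. ∎

Taking $G=\lceil80\Lambda\rceil=M^{O(k)}$ proves Theorem 3.3(a).

### B.2 Failure on Noisy Periodic Strings

**Theorem B.2 (Detailed Statement of Theorem 3.4(a)).** *Let $r\ge2$ be an integer and $G=\lceil10r^3\Lambda\rceil$. If $p|u|\le G^{-(J+6)}$, the accuracy on $\mathcal D(u,p,N)$ is at most $5/r+8/(pN)$.*

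*Proof.* We may assume $pN\ge8$. Take $\varpi=|u|$. Then $mp\le G^{-5}$ and $rq+6\le m$. We identify a string with its set $F$ of flipped positions.

**Step 1: Isolating one flip.** Given $n$, Chebyshev's inequality gives $\Pr[|F|<pn/2]\le8/(pN)$. Also,
$$\mathbb E\big[|F|\,\mathrm{acc}(F)\big]=p\sum_{i\le n}\mathbb E\,\mathrm{acc}(F\cup\{i\}).$$
Hence, with $i$ uniform on $[1,n]$ and independent of $F$,
$$\mathbb E\,\mathrm{acc}(F)\le\frac8{pN}+2\,\mathbb E\,\mathrm{acc}(F\cup\{i\}).\tag{7}$$

Call $(n,i,F)$ *good* if $i+rq\le n$ and $F\cap[i,i+rq]=\emptyset$. For $0\le t<r$, let $i_t=i+tq$, and let $s^t$ have flip set $F\cup\{i_t\}$. As $i$ ranges over $[1,n-rq]$, the index $i_t$ misses only $rq$ positions of $[1,n]$. Since $rq/n+(rq+1)p\le2mp$,
$$\mathbb E\,\mathrm{acc}(F\cup\{i\})\le2G^{-5}+\mathbb E\Big[\mathbf 1_{\rm good}\,\frac1r\sum_{t<r}\mathrm{acc}(s^t)\Big].\tag{8}$$

**Step 2: Sliding the flip.** Fix a good triple and $t<t'$. Compare $\mathrm{Str}(s^t,i_t)$ with $\mathrm{Str}(s^{t'},i_t)$ under the shift $(t'-t)q$. Their copied prefixes are equal, so every point of $X$ is within $m$ of $i$. The shift preserves the periodic background and carries one added flip to the other. Every point of $Y$ is therefore within $m$ of
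$$Y_0=\{0,n,n+i\}\cup F\cup(n+F).$$
Let $\kappa_0=\Pr_W[\operatorname{dist}(i+W,Y_0)\le12km]$. By Theorem 3.5, the two predictions differ by at most
$$\varepsilon=\Lambda\Big(\frac{r+2\pi r+1}G+\kappa_0^{1/4}\Big).$$
Averaging over all triples as in Theorem B.1 gives $\mathbb E\kappa_0\le25km(6/N+2p)\le G^{-4}$. By Jensen's inequality, $\mathbb E\varepsilon\le10r\Lambda/G\le r^{-2}$.

**Step 3: Summing over locations.** Let $f_t$ be the probability of the correct, flipped bit on $\mathrm{Str}(s^t,i_t)$. For $t'>t$, the correct bit of $s^{t'}$ at $i_t$ is unflipped, so it receives probability at most $\min\{1,1-f_t+\varepsilon\}$. Thus
$$\mathrm{acc}(s^{t'})\le f_{t'}\prod_{t<t'}(1-f_t)+r\varepsilon.$$
The first terms on the right sum over $t'$ to at most $1$. The expectation on the right of (8) is therefore at most $1/r+r\,\mathbb E\varepsilon\le2/r$. Substituting into (7) proves the claim. ∎

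Taking $r=\lceil5M^k\rceil$ proves Theorem 3.4(a).

## C Partial RoPE Attains the Bounds

Let $L=k-4\ge k/5$, and let $\lambda\equiv1\pmod4$ be a large integer. Call a quantity *moderate* if it is at most $\lambda^{O(1)}$, with an absolute exponent. We build networks with moderate states and weights, and take $\lambda=M^{\Theta(1)}$ small enough that they satisfy Definition 3.1.

We use $\mathcal N(h)=h/\max\{\rho_0,\|h\|\}$, where $\rho_0$ is a moderate bound on the states. Normalization is then a fixed scaling, which the weights absorb. The state holds a constant, a one-hot token code, and a separate coordinate for each feature defined below. Unused sublayers are zero. We rely on three facts.

- **Content logits.** The $d/2$ unrotated coordinates realize any moderate bilinear form of rank $r\le\lambda$ with light rows. Repeat each rank-one term on $\lfloor d/2r\rfloor$ coordinates and rescale it by at most $4r$.
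- **Scalar functions.** One MLP with moderate weights can apply continuous piecewise linear functions to moderately many coordinates, provided that their slopes and numbers of pieces are moderate.
- **Hard attention.** We analyze an ideal network that drops every key whose logit is at least $\lambda$ below the maximum. By Lemma A.4(i) and (iii), each true layer is $\lambda^{O(1)}$-Lipschitz in the maximum over positions. The true and ideal log-odds therefore differ by at most $\lambda^{O(k)}Ne^{-\lambda}$. This is below $1$ when $k,\ln N\le\lambda^{1/3}$.

Layer 1 uses the logit $\lambda\mathbf 1[w_x=\mathtt B_3]$ and the value $\mathbf 1[w_x=\mathtt B_3]$. It writes a flag $\phi_x$ that is $1$ from $\mathtt B_3$ onward and $0$ before. Source bit $i$ is at distance $i$ from $\mathtt A_2$, and the position that predicts it is at distance $i$ from $\mathtt B_3$.

### C.1 Weak Signals Suffice for Copying

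**Lemma C.1.** *Let $k,\sigma,\ln N\le\lambda^{1/3}$. Suppose the attention of layer 2 writes signals $\xi^Q,\xi^K\in[0,\frac12]^\sigma$ at every position. The network can be completed so that the following holds on every input $\mathrm{Str}(s,i)$ with $|s|\le N$. If $\xi^Q$ at the last position equals $\xi^K$ at source bit $i$, and differs by at least $\lambda^{-L}$ in some coordinate from $\xi^K$ at every other source bit, then $P(s_i\mid\mathrm{Str}(s,i))\ge1-e^{-\lambda/2}$.*

*Proof.* Let $|\xi|_{\mathbb T}$ denote the distance to the nearest integer. Encode each signal coordinate $\xi$ by the numbers
$$|\lambda^\ell\xi|_{\mathbb T},\qquad|\lambda^\ell\xi+\tfrac14|_{\mathbb T}\qquad(0\le\ell\le L).$$
The MLP of layer 2 writes level $0$. Since $\lambda\equiv1\pmod4$, the map $v\mapsto|\lambda v|_{\mathbb T}$ sends each level to the next. Layers $3,\dots,L+2$ can therefore complete the codes $c^Q$ and $c^K$.

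Suppose $\lambda^{-L}\le|\xi-\xi'|\le\frac12$. Then some $\ell\le L$ has $\frac1{2\lambda}\le\lambda^\ell|\xi-\xi'|\le\frac12$. For all real $a,b$,
$$\big||a|_{\mathbb T}-|b|_{\mathbb T}\big|=\min\{|a-b|_{\mathbb T},|a+b|_{\mathbb T}\},\qquad|a+b|_{\mathbb T}+|a+b+\tfrac12|_{\mathbb T}=\tfrac12.$$
So one of the two code entries at that level differs by at least $1/(2\lambda)$.

Layer $L+3$ writes a piecewise linear approximation $S_x$ of $\|c_x^K\|^2$, with error at most $\lambda^{-3}$. Layer $k$ uses the logit
$$8\lambda^3\big(2\langle c_j^Q,c_x^K\rangle-S_x\big)-2\lambda\big(\phi_x+\mathbf 1[w_x\notin\{0,1\}]\big).$$
The first term is within $8$ of $8\lambda^3(\|c_j^Q\|^2-\|c_j^Q-c_x^K\|^2)$. Source bit $i$ therefore beats every other key by at least $2\lambda-16\ge\lambda$. The head retrieves $2s_i-1$, and the readout multiplies it by $\lambda$. ∎

### C.2 Proof of Theorem 3.3(b)

Let $N=\lfloor\lambda^{L\max\{J,1\}/3}\rfloor=M^{\Omega(k(J+1))}$. The assumption $M\ge(k(J+1))^C$ ensures the size conditions of Lemma C.1. We take $\xi^Q=\xi^K$, and every head of layer 2 has the value $\frac12\mathbf 1[w_x\in\{\mathtt A_2,\mathtt B_3\}]$.

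If $J=0$, use one head with the logit $\lambda(\phi_x-\mathbf 1[w_x=\mathtt A_1])$. Source bit $i$ and the position predicting it both average over $i+1$ tokens, and both obtain $1/(2i+2)$. These numbers are $\lambda^{-L}$-separated for $i\le N$.

If $J\ge1$, make $J$ of the random frequencies heavy. For each of them and each $\vartheta\in\{0,\pi/2\}$, use a head with the logit
$$2\lambda\mathbf 1[w_x\in\{\mathtt A_1,\mathtt A_2\}]+4\lambda\mathbf 1[w_x\in\{\mathtt B_3,\mathtt B_4\}]+\cos(\beta_f(j-x)-\vartheta)\,\mathbf 1[w_x\in\{\mathtt A_2,\mathtt B_3\}].$$
Both positions obtain $\frac12\operatorname{sigmoid}(\cos(\beta_fi-\vartheta))$. The sigmoid has slope at least $0.19$ on $[-1,1]$. So the signals of $i\ne i'$ are $\lambda^{-L}$-separated if some heavy $f$ has $|e^{\mathrm i\beta_f(i-i')}-1|\ge20\lambda^{-L}$. For a fixed nonzero difference $i-i'$, this fails with probability at most $(10\lambda^{-L})^J\le N^{-2}$. A union bound over $|i-i'|<N$ and Lemma C.1 finish the proof. ∎

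### C.3 Proof of Theorem 3.4(b)

Let $r=\min\{N,\lfloor\lambda^L/4\rfloor\}$. Let $\Psi(t)$ be the average of $\cos(\beta_ft)$ over the random frequencies, so that $\Psi(0)=1$. Since $d\ge\lambda\ge\ln^3N$, Hoeffding's inequality gives $\Psi(t)\le1/4$ for all $0<|t|\le4N$, with probability at least $1-1/N$.

For each $0\le t\le r$, use a head with the logit
$$4\lambda\,\Psi(j-x-t)\,\mathbf 1[w_x\in\{0,1\}]+2\lambda\,\mathbf 1[w_x\notin\{0,1\}]+4\lambda\phi_x.$$
All frequencies in this head are light. Give each bit its own value, and give the other tokens the value $\frac12$. At a source or predicting position $j$, the head returns the bit at $j-t$ if that position lies in the same copy of $s$, and $\frac12$ otherwise.

Put $s_x=\frac12$ for $x\le0$. Then source bit $i$ and the position predicting it both receive the context $(s_{i-1},\dots,s_{i-r})$, through heads $1,\dots,r$ and $0,\dots,r-1$ respectively. Let $W_O$ write the $\sigma=\lceil4\log_2N\rceil$ hashes
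$$\frac1{2r}\sum_{t=1}^r\epsilon_{a,t}\,s_{i-t}\qquad(1\le a\le\sigma)$$
into $\xi^K$ and $\xi^Q$ respectively, where the $\epsilon_{a,t}$ are independent uniform bits. Because of the factor $1/\sqrt H$ in the model, $\|W_O\|$ is moderate for every $r$.

For two different contexts, each hash differs by at least $1/(4r)\ge\lambda^{-L}$ with probability at least $1/2$. All pairs of different contexts are thus separated except with probability $N^{-2}$.

The contexts of $i<i'$ can coincide only if $i>r$, which forces $r=\lfloor\lambda^L/4\rfloor$. Revealing the bits from left to right shows that they coincide with probability at most $(1-p)^r$. For $p\ge\lambda^{-L/2}$, this is at most $N^{-3}$. So all contexts are distinct except with probability $1/N$.

By Lemma C.1, the accuracy averaged over $\epsilon$ is at least $1-N^{-2}-N^{-1}-Ne^{-\lambda/2}\ge1-3/N$. Some choice of $\epsilon$ attains this average. ∎

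## D Proofs for Training

### D.1 Proof of Corollary 4.1

Apply Cauchy–Schwarz to Adam's two moving averages. Every entry of the update direction, including bias correction, is at most
$$U=\big((1-b_2)(1-b_1^2/b_2)\big)^{-1/2}$$
in absolute value. Induction on the steps gives
$$\|\theta\|_\infty\le\|\theta_0\|_\infty\prod_t(1-\eta_t\gamma)+U/\gamma.$$
Under the stated condition, every entry is therefore at most $M_0/n_{\rm in}$, where $M_0=1+U/\gamma_0$. Each output coordinate of such a matrix is at most $M_0$ times the root mean square of its input.

Divide the residual, value and MLP activations by the square roots of their dimensions. This produces the conventions of Section 3.2. Query and key rows then have norm at most $M_0$, as do $W_1$, $W_2$ and $w_{\rm out}$. The combined value and output map has norm at most $M_0^2$. Take $M=\max\{2,M_0^2,\epsilon^{-1/2}\}$. ∎

### D.2 Proof of Theorem 4.2

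Write $T_i=n_0+i+5$ for the length of the training input that predicts bit $i$.

**First Step.** The values are zero, so the query and key gradients vanish. The input contains $s_i$ exactly once, and its other bits are independent of $s_i$. Hence
$$\partial\mathcal L/\partial v_1=-\partial\mathcal L/\partial v_0=-\mathbb E_i[1/(4T_i)]<0.$$
The step sets $v_1=-v_0=\eta_1M$ and multiplies the keys by $1-\eta_1$.

**Second Step.** The queries are still zero, so the key gradients vanish again. For small $\eta_1$, the value gradients keep their signs. After the step, $v_1=-v_0\ge M/2$, and every complex key entry equals $(1-\eta_1)\frac M2(1+\mathrm i)$.

For the queries, let $\varsigma_x$ be $1$, $-1$ or $0$ according as $w_x$ is $1$, $0$ or neither. Let $\bar\varsigma$ be its mean over the input, and let $x_*$ be the source position. The negative derivative of the loss with respect to the logit of key $x$, divided by $\eta_1M$, tends to $\varsigma_{x_*}(\varsigma_x-\bar\varsigma)/(2T_i)$ as $\eta_1\to0$. Conditionally on $i$ and the query token, its mean is $(\mathbf 1[x=x_*]-1/T_i)/(2T_i)$.

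Fix a query token in $\{0,1,\mathtt B_4\}$. Its limiting negative gradient at frequency $f$ is thus a positive multiple of a convex combination, over $i$, of
$$(1+\mathrm i)\Big(e^{\mathrm i\beta_f\Delta_f(j,x_*)}-\frac1{T_i}\sum_xe^{\mathrm i\beta_f\Delta_f(j,x)}\Big).\tag{9}$$

For a column frequency, $\Delta_f(j,x_*)=0$. Each of the two rows contributes a geometric sum, so the average in (9) has modulus at most $2/(n_0|\sin(\beta_f/2)|)$. Call $f$ *good* if $|\sin(\beta_f/2)|\ge3/n_0$, which has probability at least $0.97$. For good $f$, both parts of (9) are positive, and the new query entry is $\frac M2(1+\mathrm i)$.

For a row frequency, (9) is a positive multiple of $\zeta_f=(1+\mathrm i)(e^{-\mathrm i\beta_f}-1)$. Almost surely both parts of $\zeta_f$ are nonzero. The new query entry is then $\frac M2(\operatorname{sign}\operatorname{Re}\zeta_f+\mathrm i\operatorname{sign}\operatorname{Im}\zeta_f)$.

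**Length Generalization.** Let $N=\lceil\exp(c\min\{M^2,d\})\rceil$. Note that $\mathbb E|\zeta_f|=4\sqrt2/\pi>1.8$. By Hoeffding's inequality, the following hold together with probability at least $1-e^{-cd}$:

- at least $95\%$ of the column frequencies are good;
- the column average of $\cos(\beta_ft)$ is at most $0.1$ for all $0<|t|\le N+2$;
- the row average of $|\zeta_f|$ is at least $1$.

Put $\Theta=(1-\eta_1)M^2/16\ge M^2/32$. The column part of the logit is at least $1.8\Theta$ at column offset $0$, and at most $0.4\Theta$ at every other offset. The row part favors the first row over the second by
$$\Theta\operatorname*{avg}_f\big(|\operatorname{Re}\zeta_f|+|\operatorname{Im}\zeta_f|\big)\ge\Theta.$$
On every string of length at most $N$, the source therefore beats every other key by at least $\Theta$. The other keys receive total weight at most $(2N+5)e^{-\Theta}\le1/4$. The log-odds of the correct bit are at least $M/4$, so its probability exceeds $2/3$. ∎
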